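# THE EXACT OBSERVATION-INDEPENDENT BOUND FOR THE STABILITY OF FILTERS OF HIDDEN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the filter of a hidden Markov model whose transition kernel, on a Polish space, has an invariant probability. We determine how slowly the filter can forget its initial condition when the likelihoods and the initial densities range over all functions bounded away from zero and infinity. The classical one-step mixing condition, long known to be sufficient for exponential forgetting along every such sequence of likelihoods, is shown to be necessary: without it, any two distinct initial densities can be forgotten arbitrarily slowly. When the condition holds, we compute the worst-case error after $n$ steps exactly. For a positive matrix the resulting rate is a maximum cycle mean, computable in polynomial time. For a primitive matrix with a zero entry and likelihood ratios bounded by $\delta$, the worst-case exponent has exact order $\delta^{-m/2}$ as $\delta\to\infty$, where the integer $m$ is determined by the pattern of zeros.

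**Key words:** hidden Markov models, predictive filters, mixing condition, Birkhoff coefficient, primitive matrices, maximum cycle mean.

## 1. Introduction.

Both state estimation and likelihood evaluation for a hidden Markov model (HMM) rest on the filter recursion. This recursion is nearly always started from a wrong distribution. In parameter estimation it is also driven by data that the assumed model did not generate. One therefore wants it to forget its initial condition whatever data it receives. For background see [4], and for a recent account of filter stability see [17].

One sufficient condition is classical: the transition kernel should have a density bounded above and below, see [1, 7, 16]. The error after $n$ steps is then at most the $n$-th power of Birkhoff's contraction coefficient [3], see [6] for the sharp passage to total variation. This *mixing condition* is restrictive, and much work has gone into relaxing it. Ergodicity alone is not enough, by Kaijser's example [12]. The relaxations known to us all require something of the data: that they come from the model [5, 18], or that the likelihoods are often enough well behaved [9, 15].

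Gerencsér, Michaletzky and Molnár-Sáska [11] set the two situations side by side for a finite transition matrix $Q$. If $Q$ is positive, the predictive filter $p_n$ obeys a bound that is free of the observations. If $Q$ is only primitive, they start from the observation-dependent bound of LeGland and Mevel [15] and obtain

$$\|p_n(q)-p_n(q')\|\le C(\omega)e^{-\alpha n}\|q-q'\|, \tag{1}$$

with prescribed moments of $C$, under assumptions on the true model. This contrast raises three questions. For which kernels can the dependence on the observations be removed? When it can, what is the best bound? When it cannot, how strong is the dependence?

The main result of this paper, Theorem 5.1, answers the first two questions for every kernel on a Polish space that has an invariant probability. The worst case is taken over likelihoods and initial densities bounded away from zero and infinity. If the mixing condition fails, the worst-case error of the updated filter equals $1$ at every time. If it holds, this error is the supremum, over pairs of trajectories, of a product of Birkhoff coefficients of $2\times2$ matrices. The theorem also gives the worst-case error of the predictive filter, for each fixed pair of initial densities, up to an absolute constant. It follows that the mixing condition is necessary even if the constant and the exponent in (1) may depend on the observation sequence (Corollary 5.1).

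The third question is answered for primitive matrices in Theorem 6.1. If $Q^r>0$ and the likelihood ratios are at most $\delta$, then [15] gives an exponent of order $\delta^{-(r-1)}$. When $Q$ has a zero entry, we show that the true worst-case order for large $\delta$ is $\delta^{-m/2}$. Here $m$ counts the states that must be altered to exchange the endpoints of two long paths.

We use three tools. The first is a reduction to two states at each time. Reduction to $2\times 2$ matrices is familiar from the proof of Birkhoff's theorem in [10], and our point is that consecutive factors can be made to share the same two states. The second is an elementary lemma on the oscillations of two functions. The third is the exchange of paths, in the spirit of [13].

All results concern the worst case over likelihoods. A particular read-out, or a typical observation sequence, may give much faster forgetting.

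## 2. Hidden Markov models and their filters.

Let $\mathcal X$ be a Polish space and $Q$ a Markov kernel on $\mathcal X$ with an invariant probability $\pi$, which is not a point mass. We do not assume that $Q$ has a density. Integrals are taken with respect to $\pi$, and $\operatorname{osc}u=\operatorname{ess\,sup}u-\operatorname{ess\,inf}u$. The total variation distance is $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$.

Let $\mathcal F$ be the set of positive Borel functions on $\mathcal X$ that are bounded away from zero and infinity. The bounds may depend on the function. For $f\in\mathcal F$ let $\langle f\rangle$ be the probability with density $f/\int f$. The set of these probabilities is denoted by $\mathcal P$, and we identify them with their densities.

Write $Qg(x)=\int Q(x,dx')g(x')$, and let $fQ$ be the density of the measure $(f\pi)Q$. Since $\pi$ is invariant, both operations preserve $\mathcal F$, and $\int (fQ)g=\int f\,(Qg)$.

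An observation $y_n$ enters the filter only through its *likelihood* $b_n(x)=b^x(y_n)$, where $b^x(y)$ is the read-out density. Given $q\in\mathcal P$ and $b_0,b_1,\ldots\in\mathcal F$, the predictive filter $p_n=p_n(q)$ and the updated filter $\hat p_n=\hat p_n(q)$ are defined by the Baum equation

$$p_0=q,\qquad \hat p_n=\langle b_np_n\rangle,\qquad p_{n+1}=\hat p_nQ .$$

Multiplying a likelihood by a constant has no effect.

EXAMPLE 2.1. Let $\mathcal X=\{1,\dots,N\}$, and let $Y_n$ be the $X_n$-th unit vector of $\mathbb R^N$ plus standard Gaussian noise. Then $b^x(y)$ is proportional to $e^{y_x}$, so every element of $\mathcal F$ occurs as a likelihood. For this model our suprema over likelihoods are exactly suprema over observation sequences.

REMARK 2.1. On any $\mathcal X$, a countable family in $\mathcal F$ consists of likelihoods of a single read-out. Scale its members so that their sum is at most $1/2$, and give the remaining probability to one extra symbol.

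DEFINITION 2.1. *The kernel $Q$ is* mixing *if there are a constant $K\ge1$ and a Borel function $k$ with $K^{-1}\le k\le K$ such that $Q(x,dx')=k(x,x')\pi(dx')$ for $\pi$-almost all $x$.*

For a finite irreducible matrix this means $Q>0$. The quantity that we shall compute is the following.

DEFINITION 2.2. *For $n\ge1$ the* worst-case error *is*

$$\Delta_n=\sup\{\|\hat p_n(q)-\hat p_n(q')\| : q,q'\in\mathcal P,\ b_0,\dots,b_n\in\mathcal F\}.$$

For $f,f'\in\mathcal F$ and for a positive $2\times2$ matrix $M$ put

$$\theta(f,f')=\tanh\Big(\frac14\operatorname{osc}\log\frac f{f'}\Big),\qquad \tau(M)=\tanh\Big(\frac14\Big|\log\frac{M_{11}M_{22}}{M_{12}M_{21}}\Big|\Big).$$

Thus $\theta$ is a function of Hilbert's projective distance, and $\tau$ is Birkhoff's coefficient. The ratio inside $\tau$ is called the *cross ratio* of $M$. The value of $\theta$ is unchanged by normalization and by multiplication with a common element of $\mathcal F$. It does not increase when $Q$ is applied. With the notation

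$$[f,f'\,|\,g,g']=\begin{pmatrix}\int fg&\int fg'\\ \int f'g&\int f'g'\end{pmatrix}$$

we have

$$\theta(f,f')=\sup_{g,g'\in\mathcal F}\tau[f,f'\,|\,g,g'], \tag{2}$$

because $\int fg/\int f'g$ lies between the essential bounds of $f/f'$ and can approach both.

Finally, let $\sigma=\sup_A\operatorname{osc}Q(\cdot,A)$ be the Dobrushin coefficient of $Q$. If $\sigma=0$, then $Q$ is mixing with $k=1$.

## 3. Products of positive matrices.

In this section we maximize $\tau$ over diagonal factors inserted into a product. All diagonal matrices have a positive diagonal unless stated otherwise.

The two-state case is known in the language of the Ising model, where it says that external fields weaken the influence of one spin on another. See [2, Lemma 4.1], and [8] for general graphs. We include the computation.

LEMMA 3.1. *If $A$ and $B$ are positive $2\times2$ matrices, then $\max_D\tau(ADB)=\tau(A)\tau(B)$, where $D$ runs over diagonal matrices.*

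*Proof.* Two positive $2\times2$ matrices with the same cross ratio differ by a scaling of rows and columns. Interchanging the rows of $A$, or the columns of $B$, changes neither side. So we may index by $i,j\in\{1,-1\}$ and take

$$A_{ij}=1+ijs,\qquad B_{ij}=1+ijs',\qquad D_{ii}=1+iu,$$

with $s=\tau(A)$, $s'=\tau(B)$ and $|u|<1$. Then $(ADB)_{ij}=2(1+ijss'+u(is+js'))$, and the cross ratio of $ADB$ is

$$1+\frac{4ss'(1-u^2)}{(1-ss')^2-u^2(s-s')^2}.$$

Since $|s-s'|\le1-ss'$, this is largest at $u=0$, where $\tau(ADB)=ss'$. □

For pairs of indices $P,P'$, let $A[P,P']$ be the $2\times2$ submatrix of $A$ with rows $P$ and columns $P'$. The next result has the shape of the Cauchy–Binet formula, with a maximum in place of the sum.

PROPOSITION 3.1. *Let $A_1,\dots,A_n$ be positive matrices of compatible sizes, all dimensions being at least $2$. Suppose that $A_1$ has two rows, denoted by $P_0$, and that $A_n$ has two columns, denoted by $P_n$. Then*

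$$\sup_{D_1,\dots,D_{n-1}}\tau(A_1D_1A_2\cdots D_{n-1}A_n)=\max_{P_1,\dots,P_{n-1}}\ \prod_{j=1}^n\tau(A_j[P_{j-1},P_j]), \tag{3}$$

*where the $D_j$ are diagonal matrices and the $P_j$ are pairs of distinct indices.*

*Proof.* First let $n=2$, and write $M(d)=A_1\operatorname{diag}(d)A_2$ for $d\ge0$. Fix $d^0>0$. After interchanging the columns of $A_2$ if necessary, the cross ratio of $M(d^0)$ is at least $1$. The set

$$\{d\ge0:\ M(d)_{11}=M(d^0)_{11},\ M(d)_{22}=M(d^0)_{22}\}$$

is a compact polytope, and its vertices have at most two nonzero coordinates. The concave function $\log M(d)_{12}+\log M(d)_{21}$ attains its minimum on this polytope at a vertex $d$. Hence $\tau(M(d^0))\le\tau(M(d))$.

If $d$ has one nonzero coordinate, then $\tau(M(d))=0$. If its support is a pair $P_1$, Lemma 3.1 gives

$$\tau(M(d))\le\tau(A_1[P_0,P_1])\,\tau(A_2[P_1,P_2]).$$

This proves "$\le$" for $n=2$. For larger $n$, apply this case to the matrices $A_1D_1\cdots A_{n-1}$ and $A_n$, and use induction.

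For the opposite inequality fix $P_1,\dots,P_{n-1}$. Let the entries of $D_j$ outside $P_j$ tend to zero, and choose the remaining entries successively by Lemma 3.1. □

## 4. Localization by a single observation.

One observation can concentrate the filter near any two points of the state space. To transmit information, these points must be distinguishable both from the past and from the future. The following lemma shows that the two requirements can always be met together.

LEMMA 4.1. *Let $\varphi,\psi$ be continuous functions on a compact space, with oscillations $a$ and $c$. Then there are points $z,z'$ such that $|\varphi(z)-\varphi(z')|\ge a/3$ and $|\psi(z)-\psi(z')|\ge c/3$.*

*Proof.* Let $z_1$ and $z_2$ minimize and maximize $\varphi$. If $|\psi(z_1)-\psi(z_2)|\ge c/3$, we are done. Otherwise one of the two extreme values of $\psi$, say $\psi(z_3)$, is at distance at least $c/3$ from both $\psi(z_1)$ and $\psi(z_2)$. Moreover $\varphi(z_3)$ is at distance at least $a/2$ from $\varphi(z_1)$ or from $\varphi(z_2)$. □

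Define $\chi:[0,1]\to[0,1]$ by $\chi(\tanh s)=\tanh(s/3)$ and $\chi(1)=1$. This function is continuous and increasing, and $\chi(t)\ge t/3$ by the concavity of $\tanh$.

LEMMA 4.2. *Let $f,f',g,g'\in\mathcal F$, and let $u$ be a bounded Borel function. Then, with suprema over $b\in\mathcal F$,*

$$\sup_b\|\langle bf\rangle-\langle bf'\rangle\|=\theta(f,f'), \tag{4}$$

$$\sup_b\tau[bf,bf'\,|\,g,g']\ge\chi(\theta(f,f'))\,\chi(\theta(g,g')), \tag{5}$$

$$\sup_b|\langle bf\rangle(u)-\langle bf'\rangle(u)|\ge\tfrac19\,\theta(f,f')\operatorname{osc}u . \tag{6}$$

The upper bound contained in (4) is known, see [6].

*Proof.* The matrix with rows $(a,1-a)$ and $(a',1-a')$, where $0<a,a'<1$, has

$$\tau=\frac{|a-a'|}{\big(\sqrt{a(1-a')}+\sqrt{a'(1-a)}\big)^2}\ge|a-a'|, \tag{7}$$

with equality if $a+a'=1$. If $a=\langle bf\rangle(A)$ and $a'=\langle bf'\rangle(A)$ with $0<\pi(A)<1$, this $\tau$ is at most $\theta(f,f')$. This proves "$\le$" in (4).

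Let $S\subset\mathbb R^5$ be the compact support of the law of $Z=(f,f',g,g',u)$ under $\pi$. We regard the five functions as coordinates on $S$. Essential oscillations of continuous functions of $Z$ are then ordinary oscillations on $S$. Given $z,z'\in S$ and $d,d'>0$, there is a sequence of functions $b\in\mathcal F$ along which

$$\int b\,\Phi(Z)\to d\,\Phi(z)+d'\Phi(z')\quad\text{for all continuous }\Phi .$$

Indeed, take the indicators that $Z$ lies in small balls around $z$ and $z'$, scale them to have integrals $d$ and $d'$, and add a small constant to their sum.

Along this sequence, the laws of $Z$ under $\langle bf\rangle$ and $\langle bf'\rangle$ converge weakly to laws $(a,1-a)$ and $(a',1-a')$ on $\{z,z'\}$. We can choose $d/d'$ so that $a+a'=1$. With $\varphi=\log(f/f')$, the equality case of (7) then gives

$$|a-a'|=\tanh\big(|\varphi(z)-\varphi(z')|/4\big).$$

Taking $z,z'$ extreme for $\varphi$ completes the proof of (4). Taking $z,z'$ from Lemma 4.1 with $\psi=u$ gives the lower bound $\chi(\theta(f,f'))\operatorname{osc}u/3$, which implies (6).

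For (5), take $z,z'$ from Lemma 4.1 with $\psi=\log(g/g')$. The matrix $[bf,bf'\,|\,g,g']$ converges to $A\operatorname{diag}(d,d')B$, where $A$ holds the values of $f,f'$ at $z,z'$, and $B$ those of $g,g'$. We have $\tau(A)\ge\chi(\theta(f,f'))$ and $\tau(B)\ge\chi(\theta(g,g'))$. Now choose $d,d'$ by Lemma 3.1. □

## 5. Hidden Markov models with arbitrary observations.

We can now state the main result.

THEOREM 5.1. *Let $Q$ be a Markov kernel on a Polish space with invariant probability $\pi$, as specified in Section 2, and let $n\ge1$.*

*i. If $Q$ is not mixing, then $\Delta_n=1$.*

*ii. If $Q$ is mixing, with density $k$, then*

$$\Delta_n=\operatorname*{ess\,sup}\ \prod_{j=1}^n\tau\begin{pmatrix}k(x_{j-1},x_j)&k(x_{j-1},x'_j)\\ k(x'_{j-1},x_j)&k(x'_{j-1},x'_j)\end{pmatrix}, \tag{8}$$

*where the essential supremum is over $(x_j,x'_j)_{0\le j\le n}$ with respect to $\pi^{\otimes(2n+2)}$.*

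*iii. In both cases, for all $q,q'\in\mathcal P$,*

$$\frac{\sigma\Delta_n\theta(q,q')}{81}\le\sup_{b_0,\dots,b_n\in\mathcal F}\|p_{n+1}(q)-p_{n+1}(q')\|\le\sigma\Delta_n\theta(q,q'). \tag{9}$$

*Proof.* Let $W=Qb_1Q\cdots b_{n-1}Q$, where the likelihoods act by multiplication. Then $p_n(q)=\langle(b_0q)W\rangle$. By (4), (2) and the identity $\int(fW)g=\int f(Wg)$,

$$\Delta_n=\sup\theta(fW,f'W)=\sup\tau[f,f'\,|\,Wg,Wg']=\sup\theta(Wg,Wg'). \tag{10}$$

The suprema are over all such $W$ and all $f,f',g,g'\in\mathcal F$.

*Part i.* Suppose that $\Delta_1<1$. Taking $f'=g'=1$ in (10) and using the invariance of $\pi$, we find $K<\infty$ such that

$$K^{-1}\int f\int g\le\int f\,(Qg)\le K\int f\int g\qquad(f,g\in\mathcal F).$$

By a passage to the limit this holds for indicators. Thus the measure $\pi(dx)Q(x,dx')$ lies between $K^{-1}\pi\otimes\pi$ and $K\pi\otimes\pi$ on rectangles, and hence on all Borel sets. Its Radon–Nikodym derivative shows that $Q$ is mixing.

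So if $Q$ is not mixing, then $\Delta_1=1$. Applying (5) to $fW,f'W,Qg,Qg'$ and using (10) gives

$$\Delta_{n+1}\ge\chi(\Delta_n)\,\chi(\Delta_1).$$

Since $\chi(1)=1$, part i follows by induction.

*Part ii, upper bound.* Denote the right hand side of (8) by $T_n$. Fix $q,q'\in\mathcal P$ and $g,g',b_0,\dots,b_{n-1}\in\mathcal F$, and put $b_n=1$. Let $\xi_j^i$, for $0\le j\le n$ and $1\le i\le R$, be independent samples from $\pi$. Define the following matrices:

- $A_0$ has the two rows $(q(\xi_0^i))_i$ and $(q'(\xi_0^i))_i$;
- $A_j=(k(\xi^i_{j-1},\xi^{l}_j))_{i,l}$ for $1\le j\le n$;
- $A_{n+1}$ has the two columns $(g(\xi_n^i))_i$ and $(g'(\xi_n^i))_i$;
- $D_j=R^{-1}\operatorname{diag}(b_j(\xi^i_j))$ for $0\le j\le n$.

The product $A_0D_0A_1\cdots D_nA_{n+1}$ has expectation $[b_0q,b_0q'\,|\,Wg,Wg']$. Each entry is an average of $R^{n+1}$ bounded terms, and two terms are independent unless they share a sample. Its variance is therefore $O(1/R)$, and the product converges in probability to its expectation as $R\to\infty$.

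Almost surely, every $2\times2$ submatrix of $A_0$ has $\tau\le\theta(q,q')$, and every choice of pairs has $\prod_{j=1}^n\tau(A_j[P_{j-1},P_j])\le T_n$. By Proposition 3.1, the product has $\tau\le T_n\theta(q,q')$. Letting $R\to\infty$ and using (2), we get

$$\theta(p_n(q),p_n(q'))\le T_n\,\theta(q,q'). \tag{11}$$

In particular $\Delta_n\le T_n$.

*Part ii, lower bound.* Fix a refining sequence of finite partitions of $\mathcal X$ that generates the Borel sets, and let $C_l(x)$ be the cell of $x$ in the $l$-th partition. Apply the martingale convergence theorem to $|k-c|$ for all rational $c$. It shows that, for $\pi\otimes\pi$-almost every $(x,y)$, the average of $|k-k(x,y)|$ over $C_l(x)\times C_l(y)$ tends to zero. For almost every $(x_j,x'_j)_{0\le j\le n}$, all $4n$ arguments of $k$ in (8) have this property. Fix such a point.

With $e_x=1_{C_l(x)}/\pi(C_l(x))$, take

$$f=e_{x_0},\quad f'=e_{x'_0},\quad g=e_{x_n},\quad g'=e_{x'_n},\quad b_j=d_je_{x_j}+d'_je_{x'_j}.$$

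Each entry of $[f,f'\,|\,Wg,Wg']$ is a finite linear combination of averages, over products of cells, of a product of $n$ factors $k$. Since $k$ is bounded, the matrix converges as $l\to\infty$ to $K_1D_1\cdots D_{n-1}K_n$. Here the $K_j$ are the matrices in (8), and $D_j=\operatorname{diag}(d_j,d'_j)$. By Lemma 3.1, the weights can be chosen so that $\tau$ of the limit is $\prod_j\tau(K_j)$.

For fixed $l$, adding a small constant to each function puts it in $\m F$ and changes the matrix arbitrarily little. Hence (10) gives $\Delta_n\ge T_n$.

*Part iii.* In both cases $\theta(p_n(q),p_n(q'))\le\Delta_n\theta(q,q')$. In case ii this is (11), and in case i it holds because $\theta$ does not increase. The upper bound in (9) now follows from (4) and

$$\|p_{n+1}(q)-p_{n+1}(q')\|\le\sigma\|\hat p_n(q)-\hat p_n(q')\|.$$

For the lower bound, apply (5) to $q,q',Wg,Wg'$. By (2) and (10),

$$\sup_{b_0,\dots,b_{n-1}}\theta(p_n(q),p_n(q'))\ge\chi(\theta(q,q'))\,\chi(\Delta_n)\ge\tfrac19\,\theta(q,q')\Delta_n.$$

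Then apply (6) to $p_n(q)$, $p_n(q')$ and $u=Q(\cdot,A)$, and take the supremum over $A$. □

The first application is the converse of the classical stability theorem. No uniformity over observation sequences is assumed in c or d below.

COROLLARY 5.1. *In the setting of Section 2 the following are equivalent.*

*a. $Q$ is mixing.*

*b. There is an $\alpha>0$ such that $\|p_n(q)-p_n(q')\|\le e^{-\alpha n}\theta(q,q')$ for all $n$, all $q,q'\in\mathcal P$ and all likelihoods in $\mathcal F$.*

*c. There are distinct $q,q'\in\mathcal P$ and positive numbers $\gamma_n\to0$ such that $\sup_n\|p_n(q)-p_n(q')\|/\gamma_n<\infty$ for every infinite sequence of likelihoods in $\mathcal F$.*

*d. There are distinct $q,q'\in\mathcal P$ with the following property. For every read-out with a countable alphabet and likelihoods in $\mathcal F$, and every stationary ergodic observation process, (1) holds with some $\alpha>0$ and some $C$ having a finite moment of some positive order.*

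*Proof.* If $Q$ is mixing, then (8) gives $\Delta_n\le\Delta_1^n$ and $\Delta_1<1$. So b follows from (11) and (4). Clearly b implies c and d.

Now suppose that $Q$ is not mixing. Then $\sigma>0$ and $\Delta_n=1$. For any two distinct elements of $\mathcal P$, the lower bound in (9) is therefore positive and independent of $n$.

To refute c, fix $q\ne q'$ and $\gamma_n\to0$. We construct times $0=n_0<n_1<\cdots$ and likelihoods such that

$$\|p_{n_j}(q)-p_{n_j}(q')\|>j\gamma_{n_j}.$$

Suppose that this is done up to time $n_j$. The two filters at that time are distinct elements of $\mathcal P$. Let $\eta>0$ be their lower bound in (9). Choose $n_{j+1}\ge n_j+2$ with $(j+1)\gamma_{n_{j+1}}<\eta$, and take the next $n_{j+1}-n_j$ likelihoods from (9).

To refute d, fix $q\neq q'$. By (9) there is an $\eta>0$ such that, for each $n\ge2$, some likelihoods $b_{n,0},\dots,b_{n,n-1}$ give $\|p_n(q)-p_n(q')\|\ge\eta$. Attach them to symbols $(n,j)$ as in Remark 2.1.

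Let the observations be the stationary Markov chain that moves from $(n,j)$ to $(n,j+1)$ for $j<n-1$, and from $(n,n-1)$ to $(l,0)$ with probability proportional to $l^{-3}$. This chain is irreducible and positive recurrent, and $P(Y_0=(n,0))$ is proportional to $n^{-3}$. On that event (1) forces $C\ge\eta e^{\alpha n}$. Thus $\mathrm EC^s=\infty$ for all $\alpha,s>0$. □

REMARK 5.1. Taking $\gamma_n=1/(n+1)$ shows that a non-mixing kernel always has a sequence of likelihoods along which forgetting is not exponential. We do not assert that the distance fails to tend to zero. Part d shows that, for $Q$ with a zero entry, the moment conclusion of [11, Theorem 5.1] needs some assumption on the data beyond stationarity and ergodicity.

Next let $Q$ be a positive $N\times N$ matrix. Form the complete directed graph, with loops, on the $\nu=N(N-1)/2$ pairs of distinct states. Give the edge $P\to P'$ the weight $\tau(Q[P,P'])$. Let $\rho(Q)$ be the largest geometric mean of the weights along a simple cycle. It can be found in a polynomial number of operations by Karp's algorithm [14].

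COROLLARY 5.2. *If $Q$ is a positive matrix, then $\rho(Q)^n\le\Delta_n\le\rho(Q)^{n-\nu+1}$ for $n\ge\nu$. Hence, for all distinct $q,q'\in\mathcal P$,*

$$\lim_{n\to\infty}\Big(\sup_{b_0,\dots,b_{n-1}\in\mathcal F}\|p_n(q)-p_n(q')\|\Big)^{1/n}=\rho(Q).$$

*Proof.* Scaling columns does not change $\tau$. So by (8), $\Delta_n$ is the largest product of weights along a walk of length $n$. Such a walk decomposes into simple cycles and at most $\nu-1$ further edges, which gives the upper bound.

Now follow an optimal cycle for $n$ steps. The geometric mean of the resulting products over all starting points is $\rho(Q)^n$, which gives the lower bound. The limit follows from (9), both sides being zero if $\sigma=0$. □

Thus $\rho(Q)$ is the optimal rate in [11, Proposition 2.1]. If $Q$ is reversible, the weights are symmetric, and $\rho(Q)$ equals Birkhoff's coefficient $\Delta_1$. In general it can be much better.

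EXAMPLE 5.1. Let $Q_{ij}$ be proportional in $j$ to $e^{\lambda u_iv_j}$, where $\lambda>0$, $u=(0,1,2)$ and $v=(1,0,2)$. The edge $\{i,j\}\to\{k,l\}$ has weight $\tanh(\lambda|u_i-u_j||v_k-v_l|/4)$, so $\Delta_1=\tanh\lambda$.

Every pair satisfies $|u_i-u_j||v_i-v_j|\le2$, and $s\mapsto\log\tanh e^s$ is increasing and concave. By Jensen's inequality the loop at $\{1,3\}$ is an optimal cycle, and $\rho(Q)=\tanh(\lambda/2)$. For large $\lambda$ the worst-case relaxation time $1/(1-\rho(Q))$ has order $e^{\lambda}$, whereas Birkhoff's bound gives $e^{2\lambda}$.

## 6. Primitive transition probability matrices with zero entries.

In this section $\mathcal X=\{1,\dots,N\}$, $Q^r>0$, and $Q$ has at least one zero entry. All initial distributions are allowed. Let $\epsilon$ be the smallest positive entry of $Q$, and put

$$\delta(b)=\frac{\max_xb(x)}{\min_xb(x)}.$$

By Theorem 5.1, the exponent of forgetting must deteriorate as the admissible values of $\delta(b_n)$ grow. We determine how fast.

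A *path* of length $L$ is a sequence $x_0,\dots,x_L$ with $Q(x_{t-1},x_t)>0$ for all $t$.

DEFINITION 6.1. *A* switch *of two paths $x,x'$ of length $L$ is a pair of paths $z,z'$ with*

$$z_0=x_0,\quad z_L=x'_L,\qquad z'_0=x'_0,\quad z'_L=x_L.$$

*Its cost at time $t$ is the least number of elements of the multiset $\{x_t,x'_t\}$ that must be replaced to obtain $\{z_t,z'_t\}$. Its* cost *is the sum of these numbers. Let $m_L$ be the maximum, over pairs of paths of length $L$, of the least cost of a switch, taken to be infinite if there is none. The* switching number *of $Q$ is $m=\min_Lm_L$.*

A switch of the restrictions of $x,x'$ to a time interval extends to the whole paths at no extra cost. So $m_L$ is nonincreasing. Also $m\le m_r\le2(r-1)$.

THEOREM 6.1. *Let $Q$ be a primitive stochastic matrix with a zero entry. Then $m\ge1$, and there are an integer $L\ge2$ and positive constants $c,C,\delta_0$, depending only on $Q$, with the following properties.*

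*i. For all initial distributions $q,q'$ and all positive likelihoods,*

$$\|p_n(q)-p_n(q')\|\le\exp\Big(-c\sum_{j=0}^{\lfloor n/L\rfloor-1}\Big(\max_{jL<t<(j+1)L}\delta(b_t)\Big)^{-m/2}\Big).$$

*ii. For every $\delta\ge\delta_0$ there are $q,q'$ and an infinite sequence of positive likelihoods with $\delta(b_t)\le\delta$ such that, for all $n\ge r$,*

$$\|p_n(q)-p_n(q')\|\ge2\epsilon^r\delta^{1-r}\exp(-C\delta^{-m/2}n).$$

*In particular, for $\delta\ge\delta_0$, the best exponent valid for all likelihoods with $\delta(b_t)\le\delta$ lies between $(c/L)\delta^{-m/2}$ and $C\delta^{-m/2}$.*

For part ii we shall keep the filter on two paths that are hard to switch. It may still be easy to pass from one path to the other in a single direction. The following lemma provides time-dependent weights for the two paths that divide the cost $m$ equally between the two directions.

LEMMA 6.1. *Suppose that $m\ge1$. There are infinite paths $x,x'$ with $x_t\ne x'_t$ for all $t\ge0$, and real sequences $A,A'$ with increments in $[0,1]$, such that for $0\le s\le t$*

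$$\begin{aligned}A'_t-A_s&\le t-s-m/2&&\text{if }Q^{t+1-s}(x_s,x'_{t+1})>0,\\ A_t-A'_s&\le t-s-m/2&&\text{if }Q^{t+1-s}(x'_s,x_{t+1})>0.\end{aligned} \tag{12}$$

*Proof.* For each $L$ there is a pair of paths of length $L$ with no switch of cost below $m$. This property passes to initial segments. By König's lemma there is an infinite pair $x,x'$ all of whose initial segments have it. These paths never meet, since exchanging their tails at a meeting time would cost nothing.

Call $I=[s,t]$ a *crossing from $x$* if the first condition on $Q$ in (12) holds, and a *crossing from $x'$* if the second holds. Put $|I|=t-s$.

Let $I=[s,t]$ be a crossing from $x$, and $I'=[s',t']$ a crossing from $x'$. Let $z$ follow $x$ up to time $s$ and $x'$ from time $t+1$ on. Let $z'$ follow $x'$ up to time $s'$ and $x$ from time $t'+1$ on. Together they form a switch. Its cost at time $j$ is at most

$$1_{\{s<j\le t\}}+1_{\{s'<j\le t'\}}+1_{\{t<j\le s'\}}+1_{\{t'<j\le s\}}.$$

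Summing over $j$ gives

$$|I|+|I'|+\operatorname{dist}(I,I')\ge m. \tag{13}$$

Let $F(j)$ be the minimum of $|I|+\operatorname{dist}(j,I)$ over crossings from $x$. Define $G(j)$ likewise with crossings from $x'$. These functions are finite because $Q$ is primitive, and they are $1$-Lipschitz. By (13), $F+G\ge m$. So, with $\kappa=m/2$, the intervals

$$K_j=[\kappa-G(j),\,F(j)-\kappa]$$

are nonempty. Choose $\psi_0\in K_0$, and let $\psi_j$ be the point of $K_j$ nearest to $\psi_{j-1}$. Then $|\psi_j-\psi_{j-1}|\le1$. Put $A_0=0$, $A'_0=\psi_0$, and

$$A'_j-A'_{j-1}=(\psi_j-\psi_{j-1})^+,\qquad A_j-A_{j-1}=(\psi_{j-1}-\psi_j)^+.$$

Thus $A'-A=\psi$.

We prove the first inequality in (12) by induction on the length of the crossing $I=[s,t]$. Its left hand side is $\psi_s$ plus the total increase of $\psi$ on $I$. If no decrease of $\psi$ on $I$ is followed by an increase on $I$, this equals

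$$\max_I\psi\le\max_IF-\kappa\le|I|-\kappa.$$

This covers in particular the case $|I|=0$.

Otherwise there are $s<j<l\le t$ with $\psi_{j-1}>\psi_j$ and $\psi_l>\psi_j$. Since $\psi$ moved down at time $j$, it is at the upper end of $K_j$. That is,

$$\psi_j=|J|+\operatorname{dist}(j,J)-\kappa$$

for some crossing $J=[s_1,t_1]$ from $x$. We also have $\psi_i\le|J|+\operatorname{dist}(i,J)-\kappa$ for all $i$. So both $j-1$ and $l$ are farther from $J$ than $j$ is. This forces $j\le s_1\le t_1<l$. Thus $J$ is a shorter crossing inside $I$, and the induction hypothesis gives

$$A'_t-A_s\le(t-t_1)+(A'_{t_1}-A_{s_1})+(s_1-s)\le t-s-\kappa.$$

The second inequality follows on replacing $\psi$ by $-\psi$ and interchanging the paths. □

*Proof* (of Theorem 6.1). *Part i.* Choose $L\ge r$ with $m_L=m$. Let $W=Qb_1Q\cdots b_{L-1}Q$, where all $\delta(b_t)\le\delta$. This matrix is positive.

The product $W_{ik}W_{jl}$ is a sum of at most $N^{2L}$ terms, one for each pair of paths leading from $i$ to $k$ and from $j$ to $l$. Each pair has a switch of cost at most $m$, which contributes a term to $W_{il}W_{jk}$. The original term is at most $\epsilon^{-2L}\delta^m$ times that term. Hence all cross ratios of $W$ are at most $R=(N/\epsilon)^{2L}\delta^m$, and

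$$\tau(W[P,P'])\le\frac{\sqrt R-1}{\sqrt R+1}\le\exp\big(-2(\epsilon/N)^L\delta^{-m/2}\big). \tag{14}$$

Apply (3) to the successive blocks of length $L$. By (2), this bounds $\theta$ at the end of the last complete block. The remaining steps do not increase $\theta$, and $\theta$ dominates the total variation distance. This proves part i, with $c=2(\epsilon/N)^L$, for positive $q,q'$. The general case follows by continuity.

If $m$ were zero, (14) would give $\Delta_L<1$, contradicting Theorem 5.1. So $m\ge1$.

*Part ii.* Take $x,x',A,A'$ from Lemma 6.1, and put

$$M=16/\epsilon,\qquad\beta=\epsilon^2\delta/16,\qquad\eta=4\beta^{-m/2}/\epsilon.$$

Choose $\delta_0$ so large that $\beta\ge1$ and $\eta\le1/4$ for $\delta\ge\delta_0$. Let $q$ and $q'$ be the point masses at $x_0$ and $x'_0$, and let $b_0=1$. Define unnormalized filters by

$$w_0=\beta^{-A_0}q+\beta^{-A'_0}q',\qquad w_t=b_t\cdot(w_{t-1}Q).$$

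For $t\ge1$ let $b_t=1/(M\beta)$ outside $\{x_t,x'_t\}$. Choose its two remaining values so that

$$w_t(x_t)=\beta^{-A_t},\qquad w_t(x'_t)=\beta^{-A'_t}.$$

We first check that $\delta(b_t)\le\delta$. Decompose according to the last time $t-j$ spent on one of the two paths:

$$S:=\beta^{A_t}(w_tQ)(x_{t+1})=\sum_{j=0}^t(a_j+a'_j), \tag{15}$$

$$a_j=M^{-j}\beta^{A_t-A_{t-j}-j}h_j,\qquad a'_j=M^{-j}\beta^{A_t-A'_{t-j}-j}h'_j.$$

Here $h_j$ is the probability that the chain, started from $x_{t-j}$ at time $t-j$, is at $x_{t+1}$ at time $t+1$ and avoids $\{x_i,x'_i\}$ at each intermediate time $i$. The number $h'_j$ is defined in the same way with starting state $x'_{t-j}$.

If $h'_j>0$, the second line of (12) applies with $s=t-j$. The increments of $A$ are at most $1$. Therefore

$$a_0\ge\epsilon,\qquad a_j\le M^{-j},\qquad a'_j\le M^{-j}\beta^{-m/2}. \tag{16}$$

It follows that $\epsilon\le S\le3$, and

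$$b_{t+1}(x_{t+1})=\beta^{A_t-A_{t+1}}/S\in[1/(3\beta),\,1/\epsilon].$$

The same holds at $x'_{t+1}$. Hence $\delta(b_{t+1})\le M\beta/\epsilon=\delta$.

Let $u_t$ and $v_t$ be the fractions of $w_t(x_t)$ and $w_t(x'_t)$ that come from the term $\beta^{-A_0}q$ of $w_0$. Put $d_t=u_t-v_t$, so that $d_0=1$. The decomposition (15), applied to that term alone, gives

$$u_{t+1}=S^{-1}\sum_{j=0}^t(a_ju_{t-j}+a'_jv_{t-j}). \tag{17}$$

We claim that for all $t$

$$d_t>0,\qquad|u_{t+1}-u_t|\le\eta d_t,\qquad|v_{t+1}-v_t|\le\eta d_t. \tag{18}$$

Assume this at all earlier times. Then $d_{i+1}\ge d_i/2$ for $i<t$, so $d_t>0$ and $d_{t-j}\le2^jd_t$. Consequently

$$|u_{t-j}-u_t|\le2^{j+1}\eta d_t,\qquad|v_{t-j}-u_t|\le(1+2^{j+1}\eta)d_t\le2^{j+1}d_t.$$

Subtract $u_t$ from (17). The term with $a_0$ vanishes. Since $2/M=\epsilon/8$, the bounds (16) yield

$$|u_{t+1}-u_t|\le\frac{2d_t}\epsilon\Big(\eta\sum_{j\ge1}(\epsilon/8)^j+\beta^{-m/2}\sum_{j\ge0}(\epsilon/8)^j\Big)\le\Big(\frac27+\frac47\Big)\eta d_t.$$

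The estimate for $v$ is symmetric, so (18) holds. It gives $d_n\ge(1-2\eta)^n\ge e^{-4\eta n}$.

Finally let $n\ge r$. By considering the last $r$ transitions, we see that all entries of $p_n(q)$ and $p_n(q')$ are at least $\mu=\epsilon^r\delta^{1-r}$. Up to a common factor, the ratio $p_n(q)/p_n(q')$ equals $u_n/(1-u_n)$ at $x_n$ and $v_n/(1-v_n)$ at $x'_n$. Therefore

$$4d_n\le\log\frac{u_n}{1-u_n}-\log\frac{v_n}{1-v_n}\le\frac2\mu\|p_n(q)-p_n(q')\|.$$

This proves part ii with $C=(16/\epsilon)(4/\epsilon)^m$. □

EXAMPLE 6.1. Suppose that the primitive matrix $Q$ has exactly one zero entry. Then $Q^2>0$. Take two paths of length $2$. If they meet, they have a switch of cost zero. Otherwise one of the transitions $x_0\to x'_1$ and $x'_0\to x_1$ is allowed. Using it, and joining the other two endpoints in two steps, gives a switch of cost at most $1$. So $m=1$, and the worst-case exponent has order $\delta^{-1/2}$, whereas [15] gives $\delta^{-1}$.

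Suppose instead that the support of $Q$ is a connected undirected graph of diameter $r\ge2$ with a loop at every state. Take two constant paths at distance $r$. Each path of a switch must visit at least $r-1$ other states, so $m=2(r-1)$. In this case Theorem 6.1 shows that the order obtained in [15] cannot be improved.

REMARK 6.1. The switching number is computable. At each time of zero cost, $(z_t,z'_t)$ equals $(x_t,x'_t)$ or $(x'_t,x_t)$. So a switch of cost at most $l$ contains a switch, again of cost at most $l$, of a stretch of at most $l+1$ steps. Hence $m>l$ if and only if some infinite pair of paths avoids a finite list of patterns. This is decided by looking for a cycle in a finite graph.

## REFERENCES

[1] R. ATAR AND O. ZEITOUNI. *Exponential stability for nonlinear filtering*. Ann. Inst. H. Poincaré Probab. Statist., 33(1997), pp. 697–725.

[2] N. BERGER, C. KENYON, E. MOSSEL, AND Y. PERES. *Glauber dynamics on trees and hyperbolic graphs*. Probab. Theory Related Fields, 131(2005), pp. 311–340.

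[3] G. BIRKHOFF. *Extensions of Jentzsch's theorem*. Trans. Amer. Math. Soc., 85(1957), pp. 219–227.

[4] O. CAPPÉ, E. MOULINES, AND T. RYDÉN. *Inference in Hidden Markov Models*. Springer, 2005.

[5] P. CHIGANSKY AND R. LIPTSER. *Stability of nonlinear filters in nonmixing case*. Ann. Appl. Probab., 14(2004), pp. 2038–2056.

[6] S. N. COHEN AND E. FAUSTI. *Hyperbolic contractivity and the Hilbert metric on probability measures*. arXiv preprint, 2023.

[7] P. DEL MORAL AND A. GUIONNET. *On the stability of interacting processes with applications to filtering and genetic algorithms*. Ann. Inst. H. Poincaré Probab. Statist., 37(2001), pp. 155–194.

[8] J. DING, J. SONG, AND R. SUN. *A new correlation inequality for Ising models with external fields*. arXiv:2107.09243.

[9] R. DOUC, G. FORT, E. MOULINES, AND P. PRIOURET. *Forgetting the initial distribution for hidden Markov models*. Stochastic Process. Appl., 119(2009), pp. 1235–1256.

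[10] S. P. EVESON AND R. D. NUSSBAUM. *An elementary proof of the Birkhoff–Hopf theorem*. Math. Proc. Cambridge Philos. Soc., 117(1995), pp. 31–55.

[11] L. GERENCSÉR, GY. MICHALETZKY, AND G. MOLNÁR-SÁSKA. *An improved bound for the exponential stability of predictive filters of hidden Markov models*. Commun. Inf. Syst., 7(2007), pp. 133–152.

[12] T. KAIJSER. *A limit theorem for partially observed Markov chains*. Ann. Probab., 3(1975), pp. 677–696.

[13] S. KARLIN AND J. MCGREGOR. *Coincidence probabilities*. Pacific J. Math., 9(1959), pp. 1141–1164.

[14] R. M. KARP. *A characterization of the minimum cycle mean in a digraph*. Discrete Math., 23(1978), pp. 309–311.

[15] F. LEGLAND AND L. MEVEL. *Exponential forgetting and geometric ergodicity in hidden Markov models*. Math. Control Signals Systems, 13(2000), pp. 63–93.

[16] F. LEGLAND AND N. OUDJANE. *Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters*. Ann. Appl. Probab., 14(2004), pp. 144–187.

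[17] P. G. MEHTA. *Duality theory for filter stability in hidden Markov models*. arXiv:2610.15085, 2026.

[18] R. VAN HANDEL. *The stability of conditional Markov processes and Markov chains in random environments*. Ann. Probab., 37(2009), pp. 1876–1925.
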